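\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\iseq}{\mathbf{i}^{seq}}
\newcommand{\istar}{\bar{\mathbf{i}}^{*}}

\begin{document}

\title{No News, No Revision:\\ A Short Proof of Representativeness\\ in SVAR Policy Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the representativeness theorem of \citet{km2026}. In a structural VAR with known parameters, the policy path that is optimal when chosen once equals the expected path of a policymaker who re-optimizes every period, and re-optimizing is the best of all sequential strategies. The proof rests on two observations. The implemented path is a linear function of the policymaker's successive forecasts, and a plan is not revised when the forecast does not change. One conditional expectation then gives representativeness, and expanding a square gives optimality. No value function, matrix factorization or certainty equivalence theorem is used. The argument shows that the plan made at every date is representative, and it covers semidefinite weights and delayed transmission.
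\end{abstract}

\section{Introduction}\label{sec:intro}

A central bank that draws up an interest rate path for the next two years knows that it will draw up another one next quarter. The first path is informative about the conduct of policy if the later revisions average to zero. \citet{km2026}, henceforth KM, call this property \emph{representativeness}. Their Proposition~6.1 establishes it for a policymaker who knows the parameters of a structural VAR and enforces the path through contemporaneous surprises.\footnote{KM label none of their results a theorem. We take Proposition~6.1 as the main one: they present it as the main result on the sequential oracle, and it has the longest proof in their paper. We do not revisit their formulas for the one-shot rules, their identification results or their heuristic shrinkage argument.} They also show that re-optimizing is sequentially optimal, and they extend the result to policies that act with a delay.

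Their proof compares the one-shot path and the re-optimizing path through a third object, the optimal strategy. The theorem of \citet{theil1957} gives the mean of that strategy. A dynamic program in state-space form delivers the strategy itself. A backward induction on two families of value functions then identifies it with the re-optimizing path (KM, Lemmas~A.6--A.8).

We compare the two paths directly. At date $t$ the policymaker needs a single forecast $\bg_t=\ev_t[\bg]$, where $\bg$ is the linear coefficient of the loss. The implemented path is $F(\bg_0,\dots,\bg_{h-1})$ for a nonrandom linear map $F$, so its mean is $F(\bg_0,\dots,\bg_0)$. This is the path of a policymaker whose forecast never changes, and such a policymaker carries out the initial plan.

The paper relates to two strands of literature. The first is the theory of certainty equivalence founded by \citet{simon1956} and \citet{theil1957}; see also \citet{duchan1974}. Three methods of proof are standard. Dynamic programming shows by backward induction that the cost-to-go is quadratic and that the noise affects only its constant term (\citealp[Section~4.1]{bertsekas1995}; \citealp[Section~III]{chuang2014}). The variational method perturbs an optimal strategy. To give KM's theorem, it must be supplemented by the existence of that strategy and by its identification with the re-optimizing path. The factorization method splits the first-order conditions into two triangular systems \citep{quantecon}. All three study the solution of the stochastic control problem. Our proof of representativeness does not need to pose that problem, and optimality comes afterward as a consequence.

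The second strand studies linear decision rules, and it supplies our ingredients. That quadratic costs make decisions linear in forecasts goes back to \citet{simon1956}, \citet{hmms1960} and \citet{theil1964}. Plan revisions that are linear in forecast revisions are the basis of the production model of \citet{graves1998}. That a plan remains optimal in the absence of news is the deterministic case of the principle of optimality of \citet{bellman1957}, and it takes one sentence to prove. The expansion we use to check optimality is the one behind Theil's argument. We claim no novelty for these facts or for the theorem. Our contribution is the short derivation of the theorem from them, and no cited result is used in it.

Section~\ref{sec:framework} describes the model and the loss. Section~\ref{sec:sequential} states the result and outlines the argument, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

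\section{The SVAR policy framework}\label{sec:framework}

\subsection{The model and the contemporaneous regime}

The vector $\by_t=(i_t,\bx_t')'$ consists of a scalar instrument $i_t$ and target variables $\bx_t$. It follows the SVAR
\begin{equation}\label{eq:svar}
\by_t=\Pi\mathbf{w}_t+B\begin{pmatrix}v_t\\ \bs{\eta}_t\end{pmatrix},
\qquad
B=\begin{pmatrix}B_{iv}&B_{i\eta}\\ B_{xv}&B_{x\eta}\end{pmatrix},
\end{equation}
where $\mathbf{w}_t=(1,\bs{\chi}_{t-1}')'$ and $\bs{\chi}_{t-1}=(\by_{t-1}',\dots,\by_{t-p}')'$ is the state. As in KM, the parameters are known, $B$ is invertible and $B_{iv}\neq0$. The history up to date $0$ is fixed. The non-policy shocks $\bs{\eta}_1,\dots,\bs{\eta}_h$ are i.i.d.\ with mean zero and identity covariance matrix.

At date $t-1$ the policymaker observes the history $\mathcal{I}_{t-1}$ of $\by$ and chooses $i_t$. The surprise $v_t$ then takes the value that makes the first row of \eqref{eq:svar} hold. We write $\ev_t$ for expectation given $\mathcal{I}_t$, and equalities between random variables hold almost surely. The loss in period $t=1,\dots,h$ is
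\[
\ell_t=(\bx_t-\bx_t^*)'W_t(\bx_t-\bx_t^*),
\]
with known targets $\bx_t^*$ and known symmetric weights $W_t\succeq0$. Stacking the $h$ periods, we write $\sum_t\ell_t=(\bx-\bx^*)'W(\bx-\bx^*)$.

\subsection{Counterfactual paths and the loss}

We need two elementary facts about the model, both of which also appear in KM.

\begin{lemma}[Enforced paths]\label{lem:paths}
\leavevmode
\begin{enumerate}
\item[(i)] For every instrument path $\ba\in\reals^h$ and every realization of the shocks, $\bx=D\ba+\mathbf{s}$. The matrix $D$ depends only on the parameters, and the random vector $\mathbf{s}$ is square integrable and does not depend on $\ba$. The outcome $\bx_t$ does not depend on $a_{t+1},\dots,a_h$.
\item[(ii)] Whatever functions of the history are used to choose $i_1,\dots,i_t$, the information $\mathcal{I}_t$ is the one generated by $\bs{\eta}_1,\dots,\bs{\eta}_t$.
\end{enumerate}
\end{lemma}

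By part (i), the realized loss along the path $\ba$ is
\begin{equation}\label{eq:loss}
\sum_{t=1}^h\ell_t=\ba'H\ba+2\,\ba'\bg+c,
\qquad
H:=D'WD,\quad \bg:=D'W(\mathbf{s}-\bx^*).
\end{equation}
Here $H\succeq0$ is nonrandom, $\bg$ is square integrable, $c$ is integrable, and none of them depends on $\ba$. The matrices $D$ and $H$ are KM's $D_{i,c}$ and $H_c$. By part (ii), the forecasts
\[
\bg_t:=\ev_t[\bg]
\]
do not depend on policy either.

\section{One-shot and sequential policymaking}\label{sec:sequential}

\paragraph{Plans and strategies.} The \emph{shifted problem} at date $t=0,\dots,h-1$ is to choose numbers $i_{t+1},\dots,i_h$ that minimize $\ev_t[\sum_{\tau>t}\ell_\tau]$. Its solution at date $0$ is the \emph{ex-ante oracle path} $\istar$. The \emph{re-optimizing path} $\iseq=(i^{seq}_1,\dots,i^{seq}_h)'$ results from solving the shifted problem at every date, from the state actually reached, and implementing the first entry of the solution.

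The \emph{date-$t$ plan} $\ba^{(t)}\in\reals^h$ lists the rates $i^{seq}_1,\dots,i^{seq}_t$ already implemented, followed by the solution of the shifted problem at date $t$. Thus
\[
\ba^{(0)}=\istar,\qquad \ba^{(h-1)}=\iseq .
\]
A \emph{strategy} is a square integrable path $\mathbf{f}$ in which each $f_t$ is a function of $\mathcal{I}_{t-1}$. We denote its expected loss $\ev_0[\sum_t\ell_t]$ by $\mathcal{L}(\mathbf{f})$.

\begin{definition}[Representativeness; KM, Definition~6.1]
The ex-ante oracle path is \emph{representative} if $\istar=\ev_0[\iseq]$.
\end{definition}

\begin{proposition}[Representativeness and sequential optimality]\label{prop:main}
Suppose $H$ is invertible. Then every shifted problem has a unique solution, $\iseq$ is a strategy, and the following hold.
\begin{enumerate}
\item[(i)] For every $t=0,\dots,h-1$,
\begin{equation}\label{eq:repr}
\ba^{(t)}=\ev_t[\iseq].
\end{equation}
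In particular $\istar$ is representative, and $i^{seq}_1=\bar{i}^{*}_1$.
\item[(ii)] For every strategy $\mathbf{f}$,
\begin{equation}\label{eq:excess}
\mathcal{L}(\mathbf{f})-\mathcal{L}(\iseq)=\ev_0\bigl[(\mathbf{f}-\iseq)'H(\mathbf{f}-\iseq)\bigr].
\end{equation}
Hence re-optimizing is the unique optimal strategy. It is also the unique optimal strategy starting from any later date and any state.
\end{enumerate}
\end{proposition}

KM's Proposition~6.1 is the case $t=0$ of part (i), under the additional assumption that every $W_t\succ0$. Part (ii) contains their conclusion that the re-optimizer solves the dynamic program.

\begin{remark}[The gain from revising the plan]
Setting $\mathbf{f}=\istar=\ev_0[\iseq]$ in \eqref{eq:excess} gives the value of re-optimization in closed form:
\[
\mathcal{L}(\istar)-\mathcal{L}(\iseq)=\operatorname{trace}\bigl(H\operatorname{Var}_0(\iseq)\bigr).
\]
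\end{remark}

\begin{remark}[Delayed transmission]
If policy needs $d\geq1$ periods to reach the variables in the loss, then $H$ is singular. The last $d$ entries of the path drop out of \eqref{eq:loss}, and the same proof applies to the others. Corollary~\ref{cor:delay} gives the statement, which is KM's Corollary~A.2.
\end{remark}

\begin{remark}[Parameter uncertainty]
A Bayesian policymaker forecasts $H$ as well as $\bg$, and the plan is not linear in the forecast of $H$. Expectations can then no longer be passed through the planning rule. This agrees with the failure of representativeness that KM describe in their Section~6.2.
\end{remark}

\paragraph{Outline of the proof.} By \eqref{eq:loss}, the date-$t$ plan minimizes $\ba'H\ba+2\,\ba'\bg_t$ with its first $t$ entries held fixed. The first-order conditions are linear, so $\iseq=F(\bg_0,\dots,\bg_{h-1})$ with $F$ linear and nonrandom. Then
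\[
\ev_t[\iseq]=F(\bg_0,\dots,\bg_t,\bg_t,\dots,\bg_t)=\ba^{(t)} .
\]
The first equality is the law of iterated expectations. The second holds because an unchanged forecast leaves the plan unchanged. Inserting this identity in the first-order conditions shows that the cross term vanishes when the loss is expanded around $\iseq$, which gives \eqref{eq:excess}.

\section{Conclusion}\label{sec:conclusion}

A policymaker who plans linearly does on average what they would do if no news arrived, and without news they keep to their plan. This is all that representativeness requires, and sequential optimality follows from it. The SVAR enters only by delivering a quadratic loss with nonrandom curvature and a flow of information that policy cannot alter.

\appendix

\section{Proofs and additional results}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:framework}}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
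\emph{(i)} Let $\mathbf{m}:=B_{xv}/B_{iv}$. Subtracting $\mathbf{m}$ times the first row of \eqref{eq:svar} from the other rows eliminates $v_t$. With $i_t=a_t$, this gives
\begin{equation}\label{eq:recursion}
\bx_t=\mathbf{m}\,a_t+\begin{pmatrix}-\mathbf{m}&I\end{pmatrix}\Pi\mathbf{w}_t+(B_{x\eta}-\mathbf{m}B_{i\eta})\,\bs{\eta}_t .
\end{equation}
By induction, $\bx_t$ is an affine function of $(\bs{\chi}_0,a_1,\dots,a_t,\bs{\eta}_1,\dots,\bs{\eta}_t)$ whose coefficients depend only on the parameters. Collect the terms in $\ba$ as $D\ba$ and the rest as $\mathbf{s}$.

\emph{(ii)} By \eqref{eq:recursion} and induction, the history up to date $t$ is a function of $\bs{\eta}_1,\dots,\bs{\eta}_t$. Conversely, each $\bs{\eta}_\tau$ is a subvector of $B^{-1}(\by_\tau-\Pi\mathbf{w}_\tau)$.
\end{proof}

\subsection{Lemma and proofs for Section~\ref{sec:sequential}}

The following lemma describes a planner who is handed an arbitrary sequence of forecasts. It involves no probability.

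\begin{lemma}[No news, no revision]\label{lem:nonews}
Let $H\succ0$ and $\bs{\gamma}_0,\dots,\bs{\gamma}_{h-1}\in\reals^h$. Starting from $\mathcal{A}_0:=\reals^h$, define for $t=0,\dots,h-1$
\[
\bz^{(t)}:=\underset{\ba\in\mathcal{A}_t}{\arg\min}\ \bigl(\ba'H\ba+2\,\ba'\bs{\gamma}_t\bigr),
\qquad
\mathcal{A}_{t+1}:=\bigl\{\ba\in\mathcal{A}_t:\ a_{t+1}=z^{(t)}_{t+1}\bigr\},
\]
and set $F(\bs{\gamma}_0,\dots,\bs{\gamma}_{h-1}):=\bz^{(h-1)}$. Then:
\begin{enumerate}
\item[(i)] each $\bz^{(t)}$ is well defined and is a linear function of $(\bs{\gamma}_0,\dots,\bs{\gamma}_t)$, so $F$ is linear;
\item[(ii)] $F(\bs{\gamma}_0,\dots,\bs{\gamma}_t,\bs{\gamma}_t,\dots,\bs{\gamma}_t)=\bz^{(t)}$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} The first $t$ entries of $\bz^{(t)}$ are copied from the previous plan. The others solve the first-order conditions
\begin{equation}\label{eq:foc}
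\bigl(H\bz^{(t)}+\bs{\gamma}_t\bigr)_j=0,\qquad j=t+1,\dots,h .
\end{equation}
The matrix of this linear system is a principal submatrix of $H$, so it is positive definite. The claim follows by induction on $t$.

\emph{(ii)} If $\bs{\gamma}_{\tau+1}=\bs{\gamma}_\tau$, the objectives at dates $\tau$ and $\tau+1$ are the same. The point $\bz^{(\tau)}$ minimizes this objective over $\mathcal{A}_\tau$ and lies in the subset $\mathcal{A}_{\tau+1}$, so $\bz^{(\tau+1)}=\bz^{(\tau)}$. Apply this for $\tau=t,\dots,h-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $H\succeq0$ is invertible, $H\succ0$. The past losses $\ell_1,\dots,\ell_t$ do not depend on the entries chosen at date $t$, so adding them to the shifted objective does not change its minimizers. By \eqref{eq:loss}, the date-$t$ plan therefore minimizes
\[
\ba'H\ba+2\,\ba'\bg_t+\ev_t[c]
\]
over the paths $\ba$ whose first $t$ entries are those already implemented. This is the recursion of Lemma~\ref{lem:nonews} with $\bs{\gamma}_t=\bg_t$. Hence $\ba^{(t)}=\bz^{(t)}$ is unique, and $\iseq=F(\bg_0,\dots,\bg_{h-1})$. Each entry $i^{seq}_{t+1}=a^{(t)}_{t+1}$ is linear in $\bg_0,\dots,\bg_t$, so $\iseq$ is a strategy.

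\emph{(i)} The map $F$ is linear and nonrandom, and $\ev_t[\bg_\tau]=\bg_{\min(t,\tau)}$. By Lemma~\ref{lem:nonews}(ii),
\[
\ev_t[\iseq]
=F\bigl(\ev_t[\bg_0],\dots,\ev_t[\bg_{h-1}]\bigr)
=F(\bg_0,\dots,\bg_t,\bg_t,\dots,\bg_t)
=\ba^{(t)} .
\]
The equality $i^{seq}_1=\bar{i}^{*}_1$ holds by the definition of $\iseq$.

\emph{(ii)} By \eqref{eq:repr} and \eqref{eq:foc}, both at date $t-1$,
\[
\ev_{t-1}\bigl[(H\iseq+\bg)_t\bigr]=\bigl(H\ba^{(t-1)}+\bg_{t-1}\bigr)_t=0 .
\]
Let $\bs{\delta}:=\mathbf{f}-\iseq$. Expanding \eqref{eq:loss} gives
\[
\mathcal{L}(\mathbf{f})-\mathcal{L}(\iseq)
=\ev_0[\bs{\delta}'H\bs{\delta}]+2\sum_{t=1}^h\ev_0\bigl[\delta_t\,(H\iseq+\bg)_t\bigr].
\]
Each term of the sum is zero, because $\delta_t$ is square integrable and known at date $t-1$. This proves \eqref{eq:excess}, whose right-hand side is positive unless $\mathbf{f}=\iseq$.

Finally, the problem that starts at a later date $t$ has the same form, with horizon $h-t$. Its curvature does not depend on the starting state, by Lemma~\ref{lem:paths}(i). It is therefore the curvature of \eqref{eq:loss} in $a_{t+1},\dots,a_h$, which is a principal submatrix of $H$ and so is positive definite. Everything proved above thus applies from any date and state.
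\end{proof}

\begin{corollary}[Delayed transmission]\label{cor:delay}
Suppose $W_t=\omega_t\Lambda$, with $\omega_t>0$ and $\Lambda\succeq0$ diagonal. Let $\bs{\theta}_k$ be the impulse response of $\bx_{t+k}$ to $v_t$ in \eqref{eq:svar}, and suppose that $d:=\min\{k\geq0:\Lambda\bs{\theta}_k\neq\mathbf{0}\}$ satisfies $1\leq d<h$. Then:
\begin{enumerate}
\item[(i)] each shifted objective does not depend on the entries dated after $h-d$, and it has positive definite curvature, hence a unique minimizer, in its other entries;
\item[(ii)] the first $h-d$ entries of $\istar$ and of $\iseq$ are uniquely determined, the last $d$ are arbitrary, and
\[
\istar_{1:h-d}=\ev_0\bigl[\iseq_{1:h-d}\bigr],\qquad i^{seq}_1=\bar{i}^{*}_1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Hold the non-policy shocks fixed, and change the path by $\bs{\delta}\neq\mathbf{0}$, with first nonzero entry $\delta_\tau$. The surprises before date $\tau$ do not change, and $\Delta v_\tau=\delta_\tau/B_{iv}\neq0$. Hence
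\[
\Lambda\,\Delta\bx_t=\sum_{r=\tau}^{t}\Lambda\bs{\theta}_{t-r}\,\Delta v_r
\]
is zero for $t<\tau+d$ and equals $\Lambda\bs{\theta}_d\,\Delta v_\tau\neq\mathbf{0}$ for $t=\tau+d$. So $WD\bs{\delta}=\mathbf{0}$ if and only if $\tau>h-d$. Since $W\succeq0$, the same condition is equivalent to $\bs{\delta}'H\bs{\delta}=0$. It follows that
\[
H=\begin{pmatrix}H^R&O\\ O&O\end{pmatrix},\qquad
\bg=\begin{pmatrix}\bg^R\\ \mathbf{0}\end{pmatrix},\qquad H^R\succ0,
\]
with leading blocks of dimension $h-d$. This gives (i). The loss \eqref{eq:loss} is now a function of $a_1,\dots,a_{h-d}$ alone, with coefficients $H^R$ and $\bg^R$. The proof of Proposition~\ref{prop:main}(i), applied to these coefficients at dates $0,\dots,h-d-1$, gives (ii).
\end{proof}

\end{document}
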